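# Limiting normals, the Aubin property and error bounds for semidefinite cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set of complementary pairs of semidefinite matrices of order $n$. We first describe its limiting normal cone by one linear equation and a spectral condition on the product of the two multipliers. For rational data this gives a polynomial-time membership test. We then show that deciding M-stationarity, for programs with equality constraints and a semidefinite complementarity constraint, is complete for the existential theory of the reals. Deciding the Aubin property of a semidefinite linear complementarity problem is complete for the universal theory, even for monotone problems that are uniquely solvable for every right-hand side. Up to polynomial factors, both questions can be decided in time $2^{O(n^2)}$, and under the exponential time hypothesis neither can be decided in time $2^{o(n^2)}$. Unconditionally, the worst-case exponent of local Hölder error bounds for affine data is $2^{-\Theta(n^2)}$. Finally, at a point with at least three biactive indices, M-stationarity for the diagonal reformulation of a vector complementarity program is the same as weak stationarity.

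## 1 Introduction

Let $\mathcal S^n$ denote the real symmetric matrices of order $n$ with the trace inner product, and let $\mathcal S^n_+$ be the positive semidefinite cone. The *semidefinite complementarity set* is
$$\Omega_n:=\operatorname{gph}N_{\mathcal S^n_+}=\{(X,Y): X\succeq0,\ Y\preceq 0,\ XY=0\}.$$
It appears in the mathematical program with semidefinite cone complementarity constraints
$$\text{(SDCMPCC)}\qquad \min f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le0,\quad (G(z),H(z))\in\Omega_n,$$
where all mappings are continuously differentiable on a finite dimensional space and the inequality is componentwise. For a linear map $L:\mathcal S^n\to\mathcal S^n$, it also defines the solution map of the semidefinite linear complementarity problem,
$$S_L(q):=\{X: q\in L(X)+N_{\mathcal S^n_+}(X)\}.$$

Ding, Sun and Ye [7] based the first order theory of SDCMPCC on formulas for the normal cones of $\Omega_n$. Their model was the program with vector complementarity constraints (MPCC). The set of $n$ complementary scalar pairs is a union of $2^n$ polyhedra, and this settles three basic questions for MPCC. The set $\Omega_n$ has no such decomposition for $n\ge2$. We describe the three questions and our answers.

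**Recognizing a multiplier.** The formula for the limiting normal cone in [7] is a union over all orthogonal matrices and all limits of certain divided difference matrices. It does not say how to decide whether a given pair belongs to the union. Hou, Peng and Ding [13] wrote its linear conditions in a basis-free form, but the conditions on the common kernel remained implicit.

We prove in Theorem 3.1 that $(U,V)$ is a limiting normal at $(X,Y)$ if and only if:

- $XU=VY$;
- the eigenvalues of $UV$ are real and nonpositive;
- $V$ has nonnegative signature on the generalized eigenspace of each negative eigenvalue of $UV$.

For rational data this can be tested in polynomial time. In contrast, projection onto $\Omega_n$ is NP-hard [13].

**Verifying stability.** One stated purpose of the formula in [7] is to test the Aubin property of maps such as $S_L$. For the vector problem at the origin, the test is positivity of all principal minors [8], which is co-NP-complete [5]. For the optimality system of a nonlinear semidefinite program at a local minimizer, it reduces to nondegeneracy and a second order condition [3,23]. Ma and Sun [17] proved that the Aubin property of $S_L$ is always equivalent to strong regularity. It is also known that unique solvability does not imply Lipschitz continuity [2,11], as it does for vectors.

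Theorem 4.2 shows that deciding the Aubin property is $\forall\mathbb R$-complete, even when $L$ is monotone and $S_L$ is single-valued everywhere. Hence its failure has no short certificate comparable to a nonpositive minor, unless $\mathrm{NP}=\exists\mathbb R$. Deciding M-stationarity of a point, without the constraint $g\le0$, is $\exists\mathbb R$-complete. Under the exponential time hypothesis, the best running time for both problems is $2^{\Theta(n^2)}$ up to polynomial factors.

**Error bounds.** The optimality conditions of [7] assume calmness. For MPCC with affine constraints, calmness always holds [19]. Linear matrix inequalities of order $n$ have Hölder error bounds with worst-case exponent $2^{-\Theta(n)}$ [22]. Explicit exponents are also available for polynomial systems [16] and rank constrained affine systems [4].

Theorem 5.1 shows that for SDCMPCC with affine constraints and $n\ge4$, the worst-case exponent lies between $9^{-n^2}$ and $2^{-\lfloor n/4\rfloor^2}$. For positive semidefinite matrices of rank at most $r\le n/4$ in a polyhedron, it is $2^{-\Theta(nr)}$. The valid exponents follow by the method of [16]. The new part is the construction showing that their order cannot be improved. We do not determine the constants in $\Theta$.

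The quantity $n^2$ has the same source in both lower bounds. Strassen [21] observed that one product of matrices of order $n$ approximately computes $\Theta(n^2)$ independent scalar products, and we use his index pattern. The signatures in Theorem 3.1 are a standard tool of indefinite linear algebra [10].

The paper is organized as follows. Section 2 collects preliminaries, and Sect. 3 derives the expression of the limiting normal cone. Section 4 treats complexity and Sect. 5 treats error bounds. In Sect. 6 we return to the diagonal reformulation of MPCC proposed in [7]. One reduction is deferred to the Appendix.

## 2 Preliminaries and preliminary results

The *signature* of a real quadratic form, written $\operatorname{sig}$, is the number of its positive squares minus the number of its negative squares. We write $\Pi$ for the projection onto $\mathcal S^n_+$.

### 2.1 Background in variational analysis

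We write $N^\pi_{\Omega_n}$ and $N_{\Omega_n}$ for the proximal and limiting normal cones [20]. Given $(X,Y)\in\Omega_n$, let the columns of $P_\beta\in\mathbb R^{n\times b}$ be an orthonormal basis of $\ker X\cap\ker Y$. Put $U_\beta:=P_\beta^TUP_\beta$ for $U\in\mathcal S^n$. Conditions on such blocks are void when $b=0$.

**Proposition 2.1** ([7, Proposition 3.2 and Theorem 3.1]) *For $(X,Y)\in\Omega_n$,*
$$N^\pi_{\Omega_n}(X,Y)=\{(U,V): XU=VY,\ U_\beta\preceq0,\ V_\beta\succeq0\},\tag{1}$$
$$N_{\Omega_n}(X,Y)=\{(U,V): XU=VY,\ (U_\beta,V_\beta)\in N_{\Omega_b}(0,0)\}.\tag{2}$$

The form $XU=VY$ is from [13, (2.4)]. Reading it entrywise in an eigenbasis of $X+Y$ gives the linear conditions of [7]. Since $\Omega_n$ is a closed cone and the limiting normal cone has a closed graph,
$$N_{\Omega_n}(X,Y)\subseteq N_{\Omega_n}(0,0).\tag{3}$$

A feasible point $\bar z$ of SDCMPCC is *weakly stationary* if there are multipliers with
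$$\nabla f(\bar z)+h'(\bar z)^*\lambda^h+g'(\bar z)^*\lambda^g+G'(\bar z)^*U+H'(\bar z)^*V=0,\tag{4}$$
$\lambda^g\ge0$, $\langle\lambda^g,g(\bar z)\rangle=0$ and $G(\bar z)U=VH(\bar z)$. It is *M-stationary* if they can be chosen with $(U,V)\in N_{\Omega_n}(G(\bar z),H(\bar z))$.

Let $\bar X\in S_L(\bar q)$ and $\bar Y=\bar q-L(\bar X)$. By the Mordukhovich criterion [20, Theorem 9.40], $S_L$ has the Aubin property at $(\bar q,\bar X)$ if and only if
$$(L^*(V),V)\in N_{\Omega_n}(\bar X,\bar Y)\ \Longrightarrow\ V=0.\tag{5}$$

### 2.2 Background in complexity and real algebraic geometry

All inputs are rational, and "poly" denotes a polynomial in the input length. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of real polynomial systems. Equivalently, their positive instances have real certificates that can be checked with polynomially many arithmetic operations and comparisons [9]. The complementary class is $\forall\mathbb R$. We use four known facts.

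**(F1)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all $x_i\in[\frac12,2]$ [1].

**(F2)** Under the exponential time hypothesis (ETH), 3-SAT with $m$ variables and clauses in total cannot be decided in time $2^{o(m)}$ [14].

**(F3)** Consider a sentence $\exists x\in\mathbb R^{N_1}\,\forall y\in\mathbb R^{N_2}:\mathcal B$, where $\mathcal B$ is a polynomial-time function of the signs of $s$ polynomials of degree at most $d$, with $d\ge2$. It can be decided in time $(sd)^{O((N_1+1)(N_2+1))}\,\mathrm{poly}$ [18].

**(F4)** Let $p$ be a polynomial of degree $d\ge2$ on $\mathbb R^N$ with $p(\bar w)=0$ and $\nabla p(\bar w)=0$. Then $\|\nabla p\|\ge c|p|^{1-1/R}$ near $\bar w$ for some $c>0$, where $R=d(3d-3)^{N-1}$ [6].

### 2.3 Many squares in one matrix product

Let $k,r\ge1$ and $m=kr$. Identify $(u,l)\in\{1,\dots,k\}\times\{1,\dots,r\}$ with the index $j=(u-1)r+l$. For $x\in\mathbb R^m$, set $x_{(u,l)}=0$ outside this range. Given $\varepsilon>0$, define $A(x)\in\mathbb R^{k\times r}$ and $B(x)\in\mathbb R^{(k+r)\times r}$ by
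$$A(x)_{ul}=\varepsilon^{(u+l)^2}x_{(u,l)},\qquad B(x)_{vl}=\varepsilon^{v^2-2vl}x_{(v-l,l)}.$$
The following is a version of Strassen's degeneration [21].

**Lemma 2.1** *For each index $j=(u,l)$,*
$$\big(A(x)B(x)^T\big)_{u,u+l}=\varepsilon^{2u(u+l)}\big(x_j^2+e_j(x)\big),\qquad e_j(x):=\sum_{t\ne0}\varepsilon^{t^2}x_{(u,l+t)}\,x_{(u-t,l+t)}.$$
*Every monomial of $e_j$ contains a variable of index larger than $j$. If $\varepsilon=1/300$, then $|e_j(x)|\le\|x\|_\infty^2/100$.*

*Proof* Put $v=u+l$. Column $l'=l+t$ contributes the stated product, with exponent
$$(u+l')^2+v^2-2vl'=(u+l'-v)^2+2uv=t^2+2uv.$$
For $t>0$ the first factor has index larger than $j$, and for $t<0$ the second one does. Finally, $\sum_{t\neq0}\varepsilon^{t^2}\le2\varepsilon/(1-\varepsilon)<1/100$ for $\varepsilon=1/300$. ∎

## 3 Expression of the limiting normal cone

For $U,V\in\mathcal S^n$ and $\lambda\in\mathbb R$, put
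$$E_\lambda:=\ker(UV-\lambda I)^n,\qquad \sigma_\lambda(U,V):=\text{the signature of } x\mapsto x^TVx\text{ on }E_\lambda.$$

**Definition 3.1** Let $\mathcal N_n$ be the set of pairs $(U,V)\in\mathcal S^n\times\mathcal S^n$ such that all eigenvalues of $UV$ lie in $(-\infty,0]$ and $\sigma_\lambda(U,V)\ge0$ for every $\lambda<0$.

Since $VUV$ is symmetric, $UV$ is self-adjoint for the form $x^TVy$. Hence the two summands of $\mathbb R^n=E_\lambda\oplus\operatorname{range}(UV-\lambda I)^n$ are $V$-orthogonal. In particular, distinct generalized eigenspaces are $V$-orthogonal.

For $\lambda\ne0$, the form $V$ is nondegenerate on $E_\lambda$. Indeed, if $x\in E_\lambda$ is $V$-orthogonal to $E_\lambda$, then $Vx=0$. Thus $UVx=0$, and so $x=0$.

**Lemma 3.1** *The set $\mathcal N_n$ is closed.*

*Proof* Let $\mathcal N_n\ni(U^k,V^k)\to(U,V)$. The spectrum of $UV$ lies in $(-\infty,0]$. Fix an eigenvalue $\lambda<0$ and a small circle around it. Let $F^k$ be the sum of the generalized eigenspaces of $U^kV^k$ for the eigenvalues inside the circle.

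The spectral projectors converge, so $F^k\to E_\lambda$. Since $V$ is nondegenerate on $E_\lambda$, the signature of $V^k$ on $F^k$ equals $\sigma_\lambda(U,V)$ for large $k$. That signature is a sum of numbers $\sigma_\mu(U^k,V^k)\ge0$. ∎

**Lemma 3.2** *Let $(X,Y)\in\Omega_n$ and $XU=VY$. Then $(U,V)\in\mathcal N_n$ if and only if $(U_\beta,V_\beta)\in\mathcal N_b$.*

*Proof* For invertible $T$, the substitution
$$(X,Y,U,V)\mapsto(TXT^T,\ T^{-T}YT^{-1},\ T^{-T}UT^{-1},\ TVT^T)$$
preserves $\Omega_n$, the equation $XU=VY$, the spectrum of $UV$ and every $\sigma_\lambda$. Diagonalize $X+Y$ and rescale the coordinates of its nonzero eigenvalues. Without changing $U_\beta$ or $V_\beta$, we obtain $X=\operatorname{diag}(I,0,0)$ and $Y=\operatorname{diag}(0,0,-I)$. The equation $XU=VY$ then gives, for some matrix $C$,
$$U=\begin{bmatrix}0&0&-C\\0&U_\beta&*\\-C^T&*&*\end{bmatrix},\quad V=\begin{bmatrix}*&*&C\\ *&V_\beta&0\\C^T&0&0\end{bmatrix},\quad UV=\begin{bmatrix}-CC^T&0&0\\ *&U_\beta V_\beta&0\\ *&*&-C^TC\end{bmatrix}.$$
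So the two conditions on the spectrum are equivalent.

Fix $\lambda<0$, and let $d$ be its common multiplicity in $-CC^T$ and $-C^TC$. Let $F_1\subseteq F_2\subseteq E_\lambda$ consist of the vectors supported on the last block and on the last two blocks, respectively. By the triangular form, $F_1$ has dimension $d$ and $F_2$ has codimension $d$ in $E_\lambda$. Moreover, the middle block identifies $F_2/F_1$ with $\ker(U_\beta V_\beta-\lambda I)^b$.

The form $V$ vanishes on $F_1\times F_2$. By nondegeneracy and a dimension count, $F_2$ is the $V$-orthogonal complement of $F_1$ in $E_\lambda$. Passing from $E_\lambda$ to $F_2/F_1$ therefore removes $d$ positive and $d$ negative squares. The induced form is $V_\beta$, so $\sigma_\lambda(U,V)=\sigma_\lambda(U_\beta,V_\beta)$. ∎

**Lemma 3.3** *Let $(U,V)\in\mathcal N_n$. Then $U\preceq0\preceq V$, or there is a nonzero $(X,Y)\in\Omega_n$ with $XU=VY$.*

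*Proof* If $Ux=0$ with $x\neq0$, take $(xx^T,0)$. If $Vy=0$ with $y\ne0$, take $(0,-yy^T)$. Otherwise all eigenvalues of $UV$ are negative. If $V$ is positive definite on every $E_\lambda$, then $V\succ0$. In that case $U\prec0$, because $V^{1/2}UV^{1/2}$ is similar to $UV$.

In the remaining case, $V$ is not positive definite on some $E_\lambda$. It is nondegenerate there and $\sigma_\lambda\ge0$, so it is indefinite. We claim that there is an eigenvector $y\in E_\lambda$ of $UV$ with $y^TVy=0$. This is clear if $UV=\lambda I$ on $E_\lambda$. If not, some eigenvector has the form $y=(UV-\lambda I)w$, and then
$$y^TVy=w^TV(UV-\lambda I)y=0.$$

Put $x=Vy$. Then $x^Ty=0$ and $Ux=\lambda y$. Hence $(X,Y)=(xx^T,\lambda yy^T)$ belongs to $\Omega_n$, and $XU=\lambda xy^T=VY$. ∎

**Theorem 3.1** *For every $(X,Y)\in\Omega_n$,*
$$N_{\Omega_n}(X,Y)=\{(U,V)\in\mathcal N_n: XU=VY\}.$$

*Proof* "⊆" If $U_\beta\preceq0\preceq V_\beta$, then $U_\beta V_\beta$ has the spectrum of $V_\beta^{1/2}U_\beta V_\beta^{1/2}$, and all its signatures are nonnegative. By (1) and Lemma 3.2, every proximal normal at every point of $\Omega_n$ lies in $\mathcal N_n$. Now take limits and use Lemma 3.1 and (2).

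"⊇" We use induction on $n$, the case $n=0$ being void. Let $(U,V)\in\mathcal N_n$ and $XU=VY$. If $(X,Y)\ne0$, then $b<n$. Lemma 3.2 and the induction hypothesis give $(U_\beta,V_\beta)\in N_{\Omega_b}(0,0)$, and (2) gives the claim.

If $(X,Y)=0$, apply Lemma 3.3. Either $(U,V)$ is a proximal normal at the origin by (1), or it is a limiting normal at a nonzero point by the case just treated. In the latter case we conclude by (3). ∎

**Corollary 3.1** *Let $\langle U,V\rangle\ge0$. Then $(U,V)\in N_{\Omega_n}(0,0)$ if and only if $UV$ is nilpotent.*

*Proof* Nonpositive eigenvalues with a nonnegative sum all vanish. Conversely, if $UV$ is nilpotent, then it has no negative eigenvalue, so $(U,V)\in\mathcal N_n$. ∎

The signature condition can be checked without computing eigenspaces.

**Proposition 3.1** *Suppose that the spectrum of $UV$ lies in $(-\infty,0]$. Then $(U,V)\in\mathcal N_n$ if and only if $t\mapsto\operatorname{sig}(VUV+tV)$ is nondecreasing on $\{t>0:\det(UV+tI)\ne0\}$.*

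*Proof* The form $V(UV+tI)$ splits along the spaces $E_\lambda$. On $E_\lambda$ the map $UV-\lambda I$ is nilpotent. Hence the forms
$$V\big(s(UV-\lambda I)+(\lambda+t)I\big),\qquad 0\le s\le1,$$
have constant rank there, and thus constant signature. It follows that
$$\operatorname{sig}(VUV+tV)=\sigma_0+\sum_{\lambda<0}\operatorname{sign}(\lambda+t)\,\sigma_\lambda.$$
The jump of this function at $t=-\lambda$ is $2\sigma_\lambda$. ∎

## 4 Complexity of M-stationarity and of the Aubin property

We consider two decision problems.

**(M)** For an SDCMPCC without the constraint $g\le 0$, we are given $G(\bar z)$, $H(\bar z)$ and the derivatives of $f,h,G,H$ at a feasible point $\bar z$. Is $\bar z$ M-stationary?

**(A)** We are given $L$, $\bar q$ and $\bar X\in S_L(\bar q)$. Does $S_L$ have the Aubin property at $(\bar q,\bar X)$?

By Theorem 3.1, (M) asks whether $\mathcal N_n$ meets the affine space of weakly stationary multipliers $(U,V)$. By (5), the negation of (A) asks whether $\mathcal N_n$ meets a linear space in a nonzero point. Both spaces are computed by linear algebra.

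### 4.1 Upper bounds

**Theorem 4.1** *Whether a rational affine subspace of dimension $\delta$ meets $\mathcal N_n$ can be decided in time $(2n)^{O(\delta+1)}\,\mathrm{poly}$. In particular, membership in $N_{\Omega_n}(X,Y)$ is decidable in polynomial time. So is* (M) *when the dimension of the multiplier space is bounded.*

*Proof* Parametrize the subspace by $\delta$ variables. The condition on the spectrum says that for all real $a,a'$, the equation $\det((a+\mathrm ia')I-UV)=0$ implies $a'=0$ and $a\le0$. The condition of Proposition 3.1 is a universal statement about two numbers $0<t<t'$.

By Descartes' rule, the signature of a symmetric matrix is read from the signs of the coefficients of its characteristic polynomial. We obtain a sentence with $\delta$ existential variables, four universal variables and $O(n)$ polynomials of degree $O(n)$. These polynomials can be expanded by interpolation within the stated time. Now apply (F3). ∎

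**Proposition 4.1** *Problem* (M) *and the negation of* (A) *belong to $\exists\mathbb R$. Both can be decided in time $2^{O(n^2)}\,\mathrm{poly}$.*

*Proof* We claim that $(U,V)\in\mathcal N_n$ if and only if there are an orthogonal $Q$, a partition of $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_{p+1}$, and nonzero numbers $\zeta_i$ for $i\notin I_{p+1}$, with the following property. Here $p\ge 0$, and $I_{p+1}$ may be empty.

Let $U^j,V^j$ be the principal submatrices of $Q^TUQ$ and $Q^TVQ$ on $I_j\cup\dots\cup I_{p+1}$. Let $X^j,Y^j$ be diagonal of the same size, with entries $\max\{\zeta_i,0\}$ and $\min\{\zeta_i,0\}$ on $I_j$ and zero elsewhere. The property is
$$X^jU^j=V^jY^j\quad(j\le p),\qquad U^{p+1}\preceq0\preceq V^{p+1}.$$
For necessity, apply Lemma 3.3, pass to the common kernel by Lemma 3.2, and repeat. For sufficiency, apply Lemma 3.2 for $j=p,\dots,1$.

There are $2^{O(n)}$ choices of the partition and of the signs of the $\zeta_i$. Fix one. Write the semidefinite blocks as Gram matrices up to sign, and write $\zeta_i=\pm w_i^2$ with $w_iw_i'=1$. Add the linear equations of the given space, and for (A) add $\|V\|^2=1$.

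The result is a system of equations of bounded degree in $O(n^2)$ variables. Its solutions, together with the discrete choice, are real certificates. Summing squares turns it into one equation, which (F3) decides in time $2^{O(n^2)}\,\mathrm{poly}$. ∎

### 4.2 Lower bounds

An instance of the *zero product problem* consists of rational linear maps $x\mapsto P(x),Q(x)\in\mathbb R^{s\times s}$, where $x=(x_0,x_1,\dots)$. We require that $x\mapsto(P(x),Q(x))$ is injective, and that every nonzero solution of
$$P(x)Q(x)^T=0\tag{6}$$
has $x_0\ne0$. The question is whether (6) has a nonzero solution.

**Proposition 4.2** *The zero product problem is $\exists\mathbb R$-hard. Moreover, 3-SAT with $m$ variables and clauses in total reduces to it in polynomial time with $s=O(\sqrt m)$.*

*Proof* See the Appendix. ∎

**Theorem 4.2** *Problem* (M) *is $\exists\mathbb R$-complete and problem* (A) *is $\forall\mathbb R$-complete. Both can be decided in time $2^{O(n^2)}\,\mathrm{poly}$. Under ETH, neither can be decided in time $2^{o(n^2)}\,\mathrm{poly}$.*

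*The lower bounds for* (M) *hold for linear data. Those for* (A) *hold at $(\bar q,\bar X)=(0,0)$ for monotone $L$ such that $S_L(q)$ is a singleton for every $q$. For these instances,* (A) *asks whether $S_L$ is globally Lipschitz continuous.*

*Proof* The upper bounds are Proposition 4.1. Given a zero product instance, put $n=4s$ and
$$D=\begin{bmatrix}P&0\\0&Q\end{bmatrix},\quad F=\begin{bmatrix}0&P\\Q&0\end{bmatrix},\quad U(x)=\begin{bmatrix}0&F\\F^T&0\end{bmatrix},\quad V(x)=\begin{bmatrix}0&D\\D^T&0\end{bmatrix},$$
where $P=P(x)$ and $Q=Q(x)$. The map $V(\cdot)$ is injective. Also $\langle U(x),V(x')\rangle=0$ for all $x,x'$, since the supports are disjoint. We have $U(x)V(x)=\operatorname{diag}(FD^T,F^TD)$, where
$$FD^T=\begin{bmatrix}0&PQ^T\\QP^T&0\end{bmatrix},\qquad F^TD=\begin{bmatrix}0&Q^TQ\\P^TP&0\end{bmatrix}.$$
These two matrices have the same spectrum, and the first is symmetric. Therefore
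$$U(x)V(x)\text{ is nilpotent}\iff P(x)Q(x)^T=0,\tag{7}$$
$$U(x)V(x)=0\iff x=0.\tag{8}$$

*Problem* (M). Write $(U(x),V(x))=\sum_ix_i\Gamma_i$. Take $z\in\mathcal S^n\times\mathcal S^n$, $(G(z),H(z))=z$ and $\bar z=0$. Let $f(z)=-\langle\Gamma_0,z\rangle$ and $h_i(z)=\langle\Gamma_i,z\rangle$ for $i\ge1$. The multipliers allowed by (4) are exactly the pairs $(U(x),V(x))$ with $x_0=1$. By Corollary 3.1 and (7), $\bar z$ is M-stationary if and only if (6) has a nonzero solution.

*Problem* (A). Let $T$ be the orthogonal projector of $\mathcal S^n$ onto the subspace $\mathcal W$ of all matrices $V(x)$. Define a linear map $K$ by $K(V(x))=U(x)$ and $K=0$ on $\mathcal W^\perp$. Put
$$L:=I-T+K-K^*.$$
This map is rational and computable in polynomial time. It is monotone, because
$$\langle L(V),V\rangle=\|V-T(V)\|^2.\tag{9}$$
The range of $K$ is orthogonal to $\mathcal W$. Hence $L(V(x))=U(x)$ and $L^*(V(x))=-U(x)$.

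By (5), (9) and Corollary 3.1, the Aubin property fails at the origin if and only if $L^*(V)V$ is nilpotent for some $V\ne0$. A nilpotent matrix has trace zero, so such a $V$ lies in $\mathcal W$ by (9). By (7), the Aubin property fails if and only if (6) has a nonzero solution. Proposition 4.2 and (F2) now give all the lower bounds, since $n=O(\sqrt m)$ in the reduction from 3-SAT.

*Unique solvability.* This follows the argument of Gowda and Song [11]. Let $X_1,X_2\in S_L(q)$ and $Y_i=q-L(X_i)$. Write $\Delta X=X_1-X_2$ and $\Delta Y=Y_1-Y_2$. Then
$$0\le-\langle X_1,Y_2\rangle-\langle X_2,Y_1\rangle=\langle\Delta X,\Delta Y\rangle=-\|\Delta X-T(\Delta X)\|^2.$$
Thus $X_1Y_2=X_2Y_1=0$, and so $\Delta X\Delta Y=0$. Also $\Delta X=V(x)$ and $\Delta Y=-U(x)$ for some $x$. By (8), $X_1=X_2$.

For existence, let $X_\tau$ solve the strongly monotone problem with $L+\tau I$, $\tau>0$. If $X_\tau$ were unbounded as $\tau\downarrow0$, a limit of $X_\tau/\|X_\tau\|$ would be a nonzero element of $S_L(0)=\{0\}$. So $X_\tau$ has a cluster point, which lies in $S_L(q)$.

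Finally, $S_L$ is single-valued and positively homogeneous. Its Aubin property at the origin is therefore equivalent to global Lipschitz continuity. ∎

*Remark 4.1* By [17], Theorem 4.2 also holds with strong regularity in place of the Aubin property.

## 5 Error bounds and exact penalties

In this section $h,g,G,H$ are affine. The numbers of variables, equations and inequalities are arbitrary. Let $\mathcal F$ be the feasible set of SDCMPCC, and put
$$\rho(z):=\|h(z)\|+\|\max\{g(z),0\}\|+\|G(z)-\Pi(G(z)+H(z))\|.$$
An *error bound with exponent $\theta$* holds at $\bar z\in\mathcal F$ if $\operatorname{dist}(z,\mathcal F)\le\kappa\rho(z)^\theta$ for some $\kappa$ and all $z$ near $\bar z$. The case $\theta=1$ corresponds to calmness of the perturbed feasible region for the formulation with $\Omega_n$.

**Lemma 5.1** *Let $\mathcal P$ be a polyhedron, and let $\Phi,\Psi$ be polynomial maps of degree at most two on $\mathbb R^N$. Let $\bar w\in\mathcal Z:=\{w:\Phi(w)\in\mathcal P,\ \Psi(w)=0\}$. Then, for some $\kappa$ and all $w$ near $\bar w$,*
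$$\operatorname{dist}(w,\mathcal Z)\le\kappa\big(\operatorname{dist}(\Phi(w),\mathcal P)+\|\Psi(w)\|\big)^{9^{-N}}.$$

*Proof* Write $\mathcal P=\{y:\ell_i(y)\le0\ \forall i\}$ with affine $\ell_i$, and put
$$\varphi(w)=\sum_i\max\{\ell_i(\Phi(w)),0\}^2+\|\Psi(w)\|^2.$$
At each point near $\bar w$, the value and gradient of $\varphi$ agree with those of a polynomial $\sum_{i\in I}\ell_i(\Phi)^2+\|\Psi\|^2$, where $I$ is a set of indices active at $\bar w$. There are finitely many such polynomials, all of degree at most four. Put $R=4\cdot9^{N-1}$ and $\psi=\varphi^{1/R}$. By (F4), there is $c>0$ such that $\|\nabla\psi\|\ge2c$ near $\bar w$ wherever $\psi>0$.

Given $w$ near $\bar w$, let $w'$ minimize $\psi(\cdot)+c\|\cdot-w\|$. Then $\|w'-w\|\le\psi(w)/c$, so $w'$ is also near $\bar w$. If $\psi(w')>0$, minimality gives $\|\nabla\psi(w')\|\le c$, a contradiction. Thus $w'\in\mathcal Z$. The claim follows since $2/R\ge9^{-N}$. ∎

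**Theorem 5.1** *(i) For affine constraints, an error bound with exponent $9^{-n^2}$ holds at every feasible point.*

*(ii) For each $n\ge4$ there is an affine system, without the constraint $g\le0$, with a feasible point at which no error bound with exponent larger than $2^{-\lfloor n/4\rfloor^2}$ holds. This point is isolated and strictly complementary.*

*Proof* (i) Put $J=(G,H)$, $\mathcal P_0=\{z:h(z)=0,\ g(z)\le0\}$ and $\mathcal P=J(\mathcal P_0)$. Let $\theta=9^{-n^2}$. It suffices to show that every sequence $z_\nu\to\bar z$ has a subsequence with $\operatorname{dist}(z_\nu,\mathcal F)=O(\rho(z_\nu)^\theta)$.

Let $\omega_\nu\in\Omega_n$ consist of the positive and negative parts of $G(z_\nu)+H(z_\nu)$. Then $\|\omega_\nu-J(z_\nu)\|\le\sqrt2\rho(z_\nu)$. Hoffman's bound [12] gives $\operatorname{dist}(\omega_\nu,\mathcal P)=O(\rho(z_\nu))$.

Every point of $\Omega_n$ has the form $\Phi(w)=(W_1W_1^T,-W_2W_2^T)$, where $w=[W_1\ W_2]\in\mathbb R^{n\times n}$ and $\Psi(w):=W_1^TW_2=0$. Along a subsequence, the factors of $\omega_\nu$ have a fixed column split and converge. Lemma 5.1 yields $\omega_\nu'\in\Omega_n\cap\mathcal P$ with $\|\omega'_\nu-\omega_\nu\|=O(\rho(z_\nu)^\theta)$.

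The linear system $z\in\mathcal P_0$, $J(z)=\omega_\nu'$ is consistent, and its solutions lie in $\mathcal F$. Its Hoffman constant does not depend on $\nu$. This proves (i).

(ii) Let $1\le r<\lfloor n/2\rfloor$, $k=\lfloor n/2\rfloor-r$ and $m=kr$. Use Lemma 2.1 with $\varepsilon=1$, and put
$$W(x)=[A(x)^T\ \ B(x)^T\ \ 0]\in\mathbb R^{r\times(n-r)},$$
where the zero column is present only for odd $n$. Take $z=(X,Y)=(G(z),H(z))$, with diagonal blocks of orders $r$ and $n-r$. Impose the affine equations
$$X_{11}=I,\qquad X_{12}=W(x),\qquad (X_{22})_{u,\,k+u+l}=x_{j+1}\quad\text{for all }j=(u,l),\tag{10}$$
and $Y_{22}=-I$. Here $x\in\mathbb R^m$ is read linearly from the first $k$ columns of $X_{12}$, and $x_{m+1}:=0$.

If $(X,Y)\in\Omega_n$ and $Y_{22}=-I$, then $\operatorname{rank}X\le r$. Hence the points of $\Omega_n$ with $X_{11}=I$, $X_{12}=W$ and $Y_{22}=-I$ are exactly
$$X=\begin{bmatrix}I&W\\W^T&W^TW\end{bmatrix},\qquad Y=-\begin{bmatrix}WW^T&-W\\-W^T&I\end{bmatrix}.\tag{11}$$
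The feasible set is therefore parametrized by the solutions of
$$x_{j+1}=x_j^2+e_j(x),\qquad j=1,\dots,m.\tag{12}$$
Without the terms $e_j$, this is the classical repeated squaring example (see [15]). We show that these terms do not change the orders of vanishing.

By the implicit function theorem, the first $m-1$ equations define an analytic curve $x(t)$ near $0$ with $x_1(t)=t$. Let $o_j\ge1$ be the order of $x_j(t)$ at $t=0$. We prove by induction that $o_j=2^{j-1}$.

Suppose this holds for some $j<m$, and let $o=\min_{i>j}o_i$. If $o=\infty$, Lemma 2.1 and equation $j$ give $x_j\equiv0$, a contradiction. So $o$ is finite. By Lemma 2.1, $e_i(x(t))=O(t^{o+1})$ for all $i\ge j$. For $j<i<m$, equation $i$ then gives $o_{i+1}\ge o+1$. Hence $o_{j+1}=o$, and equation $j$ gives $o=2o_j$.

Since $e_m=0$, the last equation of (12) is violated along the curve by $x_m(t)^2$, which has order exactly $2^m$. Thus $x=0$ is an isolated solution. It corresponds to the strictly complementary pair $\bar z=(\operatorname{diag}(I,0),\operatorname{diag}(0,-I))$. For the points $z(t)$ given by (11) and small $t$,
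$$\rho(z(t))=O(|t|^{2^m}),\qquad\operatorname{dist}(z(t),\mathcal F)=\|z(t)-\bar z\|\ge|t|.\tag{13}$$
So no exponent larger than $2^{-m}$ is possible. For $r=\lfloor n/4\rfloor$ we have $m\ge\lfloor n/4\rfloor^2$. ∎

**Corollary 5.1** *If the constraints are affine, every local solution of SDCMPCC is a local minimizer of $f+\kappa\rho^\theta$ for $\theta=9^{-n^2}$ and all large $\kappa$. For each $n\ge4$ there is an instance with linear $f$ for which this fails for every $\kappa$ and every $\theta>2^{-\lfloor n/4\rfloor^2}$.*

*Proof* For the first claim, compare $f(z)$ with the value of $f$ at a nearest feasible point. Then use Theorem 5.1(i) and the local Lipschitz continuity of $f$. For the second, take $f=-x_1$ in the example and use (13) with $t>0$. ∎

Rank constraints are the first application given in [7]. The same proof determines the order of their exponent.

**Theorem 5.2** *Let $1\le r\le n/4$ and $\mathcal R=\{X\in\mathcal S^n_+:\operatorname{rank}X\le r\}$. For every polyhedron $\mathcal P\subseteq\mathcal S^n$, a bound*
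$$\operatorname{dist}(X,\mathcal P\cap\mathcal R)\le\kappa\big(\operatorname{dist}(X,\mathcal P)+\operatorname{dist}(X,\mathcal R)\big)^\theta$$
*holds near each point of $\mathcal P\cap\mathcal R$ with $\theta=9^{-nr}$. For some affine subspace $\mathcal P$ and some point, it fails for every $\theta>2^{-r\lfloor n/4\rfloor}$.*

*Proof* For the first claim, replace $X$ by a nearest point of $\mathcal R$. Argue along subsequences as before, using Lemma 5.1 with $\Phi(w)=ww^T$, $w\in\mathbb R^{n\times r}$, and $\Psi=0$.

For the second, let $\mathcal P$ be given by (10). The matrices in $\mathcal R$ with $X_{11}=I$ and $X_{12}=W$ are the matrices $X$ in (11). So the analysis of (12) applies with $m=r(\lfloor n/2\rfloor-r)\ge r\lfloor n/4\rfloor$. ∎

## 6 Optimality conditions for MPCC via SDCMPCC

Consider an MPCC with constraints $G_i(z)\ge0$, $H_i(z)\le0$ and $G_i(z)H_i(z)=0$ for $i=1,\dots,n$. In [7, Sect. 8] these are rewritten as
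$$(\operatorname{diag}G(z),\operatorname{diag}H(z))\in\Omega_n,$$
and an example shows that the resulting M-stationary condition can be weaker than the usual one. Theorem 3.1 shows how much is lost.

Let $\beta=\{i:G_i(\bar z)=H_i(\bar z)=0\}$. Recall that $\bar z$ is weakly stationary for the MPCC if the multiplier rule holds with vectors $\eta^G,\eta^H$ satisfying $\eta_i^GG_i(\bar z)=\eta^H_iH_i(\bar z)=0$ for all $i$.

**Theorem 6.1** *Let $|\beta|\ge3$. Then $\bar z$ is M-stationary for the diagonal reformulation if and only if it is weakly stationary for the MPCC.*

*Proof* For the reformulation, (4) involves only the diagonals of $U$ and $V$. If $\bar z$ is M-stationary, then $G_i(\bar z)U_{ii}=V_{ii}H_i(\bar z)$. One side vanishes by complementarity, so both do, and $\bar z$ is weakly stationary.

Conversely, let $\eta^G,\eta^H$ be weakly stationary multipliers. Let $\mathbf 1\in\mathbb R^\beta$ be the all-ones vector and let $\mathbf e_i$ be the unit vectors. The matrix $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$, $i\ne j$, annihilates $\mathbf 1$ and has diagonal $\mathbf e_i+\mathbf e_j$. These diagonals span $\mathbb R^\beta$, since $|\beta|\ge3$. So there is a symmetric $V_\beta$ with diagonal $\eta^H_\beta$ and $V_\beta\mathbf 1=0$. Put
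$$U_\beta=\tfrac12\big(\eta^G_\beta\mathbf 1^T+\mathbf 1(\eta^G_\beta)^T\big).$$
Then $U_\beta$ has diagonal $\eta^G_\beta$, and $U_\beta V_\beta=\frac12\mathbf 1(V_\beta\eta^G_\beta)^T$ has square zero.

Extend both blocks diagonally by the remaining entries of $\eta^G$ and $\eta^H$. With $X=\operatorname{diag}G(\bar z)$ and $Y=\operatorname{diag}H(\bar z)$, we get $XU=0=VY$, and $UV$ is nilpotent. Theorem 3.1 completes the proof. ∎

*Example 6.1* The number three cannot be lowered to two. Take $G=(z_1,z_2)$, $H=(z_3,z_4)$ and $f=z_1-z_2+z_3-z_4$. The origin is weakly stationary, and (4) forces
$$U=\begin{bmatrix}-1&a\\a&1\end{bmatrix},\qquad V=\begin{bmatrix}-1&c\\c&1\end{bmatrix}.$$
The eigenvalues of $UV$ are $1+ac\pm\mathrm i(a-c)$. They are real only if $a=c$, and then they are positive. So the origin is not M-stationary for the reformulation.

## 7 Appendix

*Proof of Proposition 4.2* A sum $\sum_iP_iQ_i^T$ equals the single product $[P_1\ P_2\ \cdots][Q_1\ Q_2\ \cdots]^T$. Several equations are merged by using block diagonal factors, and rectangular factors are padded with zeros.

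*$\exists\mathbb R$-hardness.* Homogenize a system from (F1) as
$$x_0(x_i-x_0)=0,\qquad x_0(x_i+x_j-x_k)=0,\qquad x_ix_j=x_0^2.$$
For each original variable $x_i$, add a variable $y_i$ and the equation $(x_i-x_0/2)(2x_0-x_i)=y_i^2$. If $x_0=0$, these last equations force all variables to vanish. If $x_0=1$, they express $x_i\in[\frac12,2]$.

Collect all variables in $x$, and write the equations as $x^TM_\nu x=0$. Let $P(x)=x^T$, and let $Q(x)$ have the rows $(M_\nu x)^T$. This is the required instance.

*Reduction from 3-SAT.* By adding unused variables we may assume that $m=r^2$. Each clause has three literals, possibly repeated. Introduce $y\in\mathbb R^m$, with one coordinate for each variable and each clause. For a variable $j$, put $\ell_j=x_0$. For a clause $j$, put
$$\ell_j=2x_0\pm y_{i_1}\pm y_{i_2}\pm y_{i_3},$$
where $i_1,i_2,i_3$ are its variables and the signs are those of its literals.

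Use Lemma 2.1 with $k=r$ and $\varepsilon=1/300$. Let $C\in\mathbb R^{r\times2r}$ have the entry $\varepsilon^{2u(u+l)}\ell_j$ in position $(u,u+l)$ for each $j=(u,l)$. Its other entries are new variables. Let $E\in\mathbb R^{r\times r}$ also consist of new variables. With $A=A(y)$ and $B=B(y)$, impose
$$AB^T-x_0C=0,\qquad AA^T+CC^T+EE^T-\gamma x_0^2I=0.\tag{14}$$
Here $\gamma$ is a rational number such that $AA^T+AB^TBA^T\preceq\gamma I$ whenever $\|y\|_\infty\le4$. The powers of $\varepsilon$ have exponents $O(m)$, so all coefficients, including $\gamma$, can be chosen with polynomial bit length.

System (14) has the form (6) with $s=O(r)$. The factor $[A\ C\ E\ x_0I]$ determines all variables, and $x_0=0$ forces all of them to vanish. So (14) is a zero product instance. For $x_0=1$, its first equation determines the free entries of $C$ and requires
$$y_j^2+e_j(y)=\ell_j,\qquad j=1,\dots,m.\tag{15}$$
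A solution of (15) satisfies $0.99\|y\|_\infty^2\le2+3\|y\|_\infty$. Hence $\|y\|_\infty<4$ and $|e_j(y)|\le0.16$. The second equation of (14) can then be solved for $E$. It remains to show that (15) is solvable if and only if the formula is satisfiable.

Let $y$ solve (15). For each variable $i$ we have $\big||y_i|-1\big|\le|y_i^2-1|\le0.16$. Assign truth values by the signs of the $y_i$. A violated clause would have $\ell_j\le2-3\cdot0.84=-0.52$, whereas (15) gives $\ell_j\ge-0.16$. So the formula is satisfied.

Conversely, let the signs $\xi_i\in\{\pm1\}$ describe a satisfying assignment. Consider the box with $|y_i-\xi_i|\le0.16$ for variables and $0\le y_j\le3$ for clauses. On this box every $|e_j|$ is at most $0.16$, and $0.52\le\ell_j\le5.48$ for clauses. Therefore the map
$$y_i\mapsto\xi_i\sqrt{1-e_i(y)}\ \ \text{(variables)},\qquad y_j\mapsto\sqrt{\ell_j-e_j(y)}\ \ \text{(clauses)}$$
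is continuous and sends the box into itself. By Brouwer's theorem it has a fixed point, which solves (15). ∎

## References

1. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is $\exists\mathbb R$-complete. J. ACM **69**, Article 4 (2022)
2. Balaji, R., Parthasarathy, T., Sampangi Raman, D., Vetrivel, V.: On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems. Math. Oper. Res. **30**, 462–471 (2005)
3. Chen, L., Chen, R., Sun, D.F., Zhang, L.: Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. Math. Program., published online (2025)
4. Chen, R., Sun, D.F., Zhang, L.: On error bounds for rank-constrained affine matrix sets. Preprint (2025)
5. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
6. D'Acunto, D., Kurdyka, K.: Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. Ann. Polon. Math. **87**, 51–61 (2005)
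7. Ding, C., Sun, D.F., Ye, J.J.: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. Math. Program. **147**, 539–579 (2014)
8. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
9. Erickson, J., van der Hoog, I., Miltzow, T.: Smoothing the gap between NP and $\exists\mathbb R$. In: Proceedings of the 61st IEEE Symposium on Foundations of Computer Science, pp. 1022–1033 (2020)
10. Gohberg, I., Lancaster, P., Rodman, L.: Indefinite Linear Algebra and Applications. Birkhäuser, Basel (2005)
11. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. **88**, 575–587 (2000)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
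13. Hou, W., Peng, Y., Ding, C.: An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885 (2026)
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
15. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar. **38**, 213–221 (1999)
16. Li, G., Mordukhovich, B.S., Phạm, T.S.: New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. Math. Program. **153**, 333–362 (2015)
17. Ma, J., Sun, D.F.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)
18. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. **13**, 255–299 (1992)
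19. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
21. Strassen, V.: Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. **375/376**, 406–443 (1987)
22. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
23. Sun, D.F.: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. Math. Oper. Res. **31**, 761–776 (2006)
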